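# Planning and Synthesis Under Probabilistic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminof, De Giacomo, Murano and Rubin read an assumption as the set of environment strategies that enforce it against every agent, and they solve synthesis under an assumption by synthesizing for an implication. We study assumptions that are only promised to hold with given probabilities, in finite, fully observable, turn-based stochastic domains with randomized strategies. Here the implication method is incomplete. We replace it by a game in which the agent steers a martingale of weights, and we prove that such games are uniformly approximated by finite ones.

As a result, for an ω-regular goal and any number of ω-regular assumptions, the best probability that the agent can guarantee is computable to any precision, together with a near-optimal finite-state plan. This requires that the environment can meet the assumption with some margin on the thresholds below one. The method also approximates the Pareto sets of turn-based stochastic games with multiple ω-regular objectives. Without a margin it is undecidable to tell value 0 from value 1, and with a margin it is undecidable whether the value is exactly 0.

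## 1 Introduction

An agent plans by relying on what it knows about its environment. Aminof et al. (2018) gave this knowledge a precise meaning: a specification $\omega$ stands for the environment strategies that enforce $\omega$ whatever the agent does, and a plan need only succeed against those. Their central theorem says that, if there are such environment strategies, then a plan for the goal $\gamma$ exists exactly when the agent can enforce $\omega\supset\gamma$.

Knowledge about real environments is often quantitative. A supplier may certify that, however a component is used, it breaks with probability at most 0.01. Assumptions of this form are the basis of probabilistic assume-guarantee verification (Kwiatkowska et al. 2010), and they too describe sets of environment strategies. So we ask:

> *Can synthesis under a probabilistic assumption be solved through an implication?*

Implications are used in compositional synthesis for stochastic games (Basset, Kwiatkowska, and Wiltsche 2018), and they are sound. We show that they are incomplete. The environment is constrained by every test that the agent *could* perform, and the agent can profit from this without performing any test. This leaves the main question:

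> *Can one compute what the agent can guarantee under a probabilistic assumption?*

We answer it for finite turn-based stochastic domains, randomized strategies, and specifications given in LTL or by parity automata.

1. If the assumption can be met with a margin, then the optimal guarantee can be approximated to any precision, and a near-optimal finite-state plan can be computed (Theorem 7). Thresholds equal to one need no margin.
2. The set of probability vectors that the environment can enforce can be approximated to any precision (Theorem 4).
3. Neither the margin nor the approximation can be dropped from the first result (Theorem 8).

The second result concerns stochastic games with multiple objectives. To our knowledge, approximation was known for stopping games (Chen et al. 2013) and for reachability objectives (Ashok et al. 2020), but not for general ω-regular objectives.

The main obstacle is that strategies carry a real vector which may change infinitely often, so rounding errors can accumulate. We overcome it with a comparison argument (Theorem 3). We apply that argument twice, first to the environment's promises and then to the agent's weights.

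## 2 Stochastic Domains and Linear-time Specifications

A *stochastic domain* $D$ is a finite directed graph without dead ends, with state set $S$, an initial state $s_0$, and a labeling of states by sets of atoms. Each state belongs to the *agent*, to the *environment*, or to *chance*. A chance state $s$ has a rational distribution $\delta(s)$ that is positive on each successor. A nondeterministic planning domain unfolds into such a graph with no chance states.

A *history* is a finite path and a *play* is an infinite one. We write $h_t$ for the history after $t$ moves and $\mathrm{Inf}$ for the set of states visited infinitely often. A *strategy* maps each history ending in a state of its player to a distribution on successors. An agent strategy $\sigma$ and an environment strategy $\tau$ induce a measure $\Pr_{\sigma,\tau}$ on the plays from $s_0$, and a measure $\Pr^h_{\sigma,\tau}$ on the plays continuing a history $h$.

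By Kuhn's theorem we may also use mixtures of strategies, and strategies with a private, randomly updated memory. A strategy is *finite-state* if that memory is finite.

Specifications are LTL formulas or deterministic parity word automata. We translate formulas into automata and replace $D$ by its product with all the automata. This does not change the available strategies. **From now on, whether a play satisfies a specification depends only on $\mathrm{Inf}$.**

**Theorem 1 (Finite games; known).** *In a finite turn-based zero-sum stochastic game whose real payoff depends only on $\mathrm{Inf}$, both players have optimal finite-state strategies. For rational data, the values and such strategies are computable in elementary time.*

Indeed, latest appearance records (Gurevich and Harrington 1982) turn the payoff into a number attached to the largest state, in some linear order, that is visited infinitely often. For this payoff both players have optimal memoryless deterministic strategies (Gimbert and Zielonka 2007; Gimbert and Kelmendi 2023), and these can be enumerated.

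Vectors are compared coordinatewise, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm.

## 3 Synthesis under Probabilistic Assumptions

**Definition 1 (Probabilistic assumptions).** A *probabilistic assumption* is a list $(\omega_1,p_1),\dots,(\omega_k,p_k)$ of specifications with rational thresholds $p_i\in[0,1]$. An environment strategy $\tau$ *realizes* it if
$$\forall i\ \forall\sigma.\quad \Pr\nolimits_{\sigma,\tau}(\omega_i)\ge p_i .$$
Let $\Omega$ be the set of these strategies. The assumption is *consistent* if $\Omega\neq\emptyset$. It has *margin* $m\in(0,1]$ if it remains consistent when every $p_i<1$ is raised to $p_i+m$.

**Definition 2 (Synthesis under probabilistic assumptions).** Fix a consistent assumption and a goal $\gamma$. The *guarantee* of $\sigma$ is $\inf_{\tau\in\Omega}\Pr_{\sigma,\tau}(\gamma)$. The *value* $\mathrm{val}$ is the supremum of the guarantees of all agent strategies.

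**Example 1 (The implication is incomplete).** The environment delivers a part that is visibly sound or faulty. A sound part achieves the goal. Given a faulty part, the agent may *use* it, which achieves the goal with probability $1/2$, or *stress* it, which breaks it and forfeits the goal. The assumption is that $\omega=\mathsf G\neg\mathit{broken}$ holds with probability at least $1/2$.

The strategies in $\Omega$ deliver a faulty part with probability at most $1/2$. So always using the part guarantees $3/4$.

Suppose instead that the agent must ensure, for every $\tau$, that $\Pr(\omega)\ge1/2$ implies $\Pr(\gamma)\ge q$. Say it stresses with probability $a$.

- If $a\le 1/2$, the environment can always deliver a faulty part, and then $\Pr(\gamma)\le1/2$.
- If $a>1/2$, it can do so with probability $1/(2a)$, and then $\Pr(\gamma)=3/4-1/(4a)\le 1/2$.

Hence $q\le1/2$. Maximizing $\Pr(\omega\supset\gamma)$ does no better, since it tells the agent always to stress.

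### Risks

Call $b_i=1-p_i$ the *budget* of $\omega_i$. The *risk* of $\tau$ after $h$ is the vector $r(\tau,h)$ with
$$r_i(\tau,h)=\sup_\sigma \Pr\nolimits^h_{\sigma,\tau}(\neg\omega_i).$$
Write $r(\tau)$ for $r(\tau,s_0)$, so that $\tau\in\Omega$ iff $r(\tau)\le b$. Let $\mathrm{Ach}(s)$ be the closure of
$$\{x\in\mathbb R^k : x\ge r(\tau,s)\text{ for some }\tau\}.$$

For $C\subseteq S$, let $f_i(C)\in\{0,1\}$ indicate that plays with $\mathrm{Inf}=C$ violate $\omega_i$. Let $\gamma(C)\in\{0,1\}$ indicate that they satisfy $\gamma$. Define
$$K(C)=\{x : x\ge f(C),\text{ and } x\in \mathrm{Ach}(s)\text{ for all }s\in C\}.$$
This closed set contains $\mathbf 1$, and it is preserved by truncating coordinates at 1.

**Lemma 2.**
1. *If $s'$ is a successor of an agent state $s$, then $\mathrm{Ach}(s)\subseteq \mathrm{Ach}(s')$.*
2. *Under any $\Pr_{\sigma,\tau}$, each $r_i(\tau,h_t)$ is a supermartingale, and almost surely $r(\tau,h_t)$ converges to a point of $K(\mathrm{Inf})$.*

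*Proof.* At an agent state, $r_i(\tau,h)$ is the maximum of the numbers $r_i(\tau,hs')$. At any other state it is their average under $\tau$ or $\delta$. This gives the first claim, the supermartingale property, and convergence.

The vector $r(\tau,h)$ lies in $\mathrm{Ach}(s)$ whenever $h$ ends in $s$. So the limit lies in $\mathrm{Ach}(s)$ for every $s\in\mathrm{Inf}$. Finally, $r_i(\tau,h_t)\ge\Pr_{\sigma,\tau}(\neg\omega_i\mid h_t)$, and the right side tends to $f_i(\mathrm{Inf})$ by Lévy's zero-one law. ∎

## 4 Martingale Games

In this section we prove the approximation theorem on which our algorithms rest.

**Definition 3 (Martingale games).** Take a domain, and call one player Max and the other Min. Let $Q=[0,1]^d$, and let $g(C,x)$ be a payoff, continuous in $x\in Q$ for each $C\subseteq S$. A position is a pair $(s,x)$. A round has two steps, and both players see the results.

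1. *Split.* Max picks a finitely supported lottery on $Q$ with mean $x$. Its outcome replaces $x$.
2. *Move.* The owner of $s$, or chance, picks the next state.

This is the *plain* game. In the *hedged* game, before a chance move Max also picks a *hedge*: vectors $z_{s'}$ with $\sum_{s'}\delta(s)(s')z_{s'}=0$ and $x+z_{s'}\in Q$. If chance picks $s'$, the vector becomes $x+z_{s'}$.

The vector is a bounded martingale, so it almost surely has a limit $x_\infty$. Max receives $g(\mathrm{Inf},x_\infty)$. Let $V(s,x)$ be the supremum, over Max's strategies, of the expected payoff that he ensures against all strategies of Min.

### The grid game

Let $Z=\{0,\frac1N,\dots,1\}^d$. The *grid game* has the same rounds, but all its vectors lie in $Z$. In it, a hedge at $(s,y)$ is any distribution on pairs $(s',y')\in S\times Z$ under which $s'$ has law $\delta(s)$ and $y'$ has mean $y$.

At each split or hedge, Max's options form a rational polytope. We let him choose among its vertices, since he obtains the other points by randomizing. A martingale in a finite set is almost surely eventually constant. Hence the grid game is a finite game of the kind in Theorem 1.

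Let $U(s,y)$ be its value at the start of a round. Because a round starts with a split, $U(s,y)$ is the best average of the post-split values over lotteries on $Z$ with mean $y$. The same formula defines $U(s,x)$ for every $x\in Q$. The function $U(s,\cdot)$ is concave and continuous.

**Theorem 3 (Finite approximation).** *Consider a plain or hedged game with $n$ states, in which all chance probabilities are at least $\beta\in(0,1]$. Suppose that $g$ takes values in $[0,1]$ and is 1-Lipschitz in $x$. For $0<\varepsilon\le1/4$ put*
$$\kappa=\varepsilon^2\beta/52,\qquad \zeta=\kappa^{8\cdot3^n},$$
*and let $N\ge 18d/(\varepsilon\zeta)$. Then for every $(s,x)$ there is $y\in Z$ with*
$$|y-x|\le5d\varepsilon\qquad\text{and}\qquad U(s,y)\ge V(s,x)-5d\varepsilon .$$

The idea is to look at a position where $V$ most exceeds a regularized version of $U$. From there we play the two games side by side, keeping the grid vector fixed. Every way in which this comparison can end costs Max a definite amount, which is impossible at such a position.

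*Proof.* Let $Q'=[\varepsilon,1-\varepsilon]^d$, and let $V'$ be defined like $V$ with all vectors confined to $Q'$. Every point of $Q$ is within $\varepsilon\zeta/18$ of $Z$.

**Step 1: a concave potential.** Put $\Lambda=16/\varepsilon^2$. For $x\in Q'$ define
$$\Psi(s,x)=\min_{|w|\le\varepsilon}\ \big(U(s,x+w)+\Lambda|w|^2\big).$$
As a minimum of concave functions, $\Psi(s,\cdot)$ is concave. Also $0\le\Psi\le U\le1$, so every minimizer has $|w|\le\varepsilon/4$.

A concave function from $Q$ to $[0,1]$ is $(2/\varepsilon)$-Lipschitz on $[\varepsilon/2,1-\varepsilon/2]^d$. This applies to $U$, and it follows that $\Psi$ is $(2/\varepsilon)$-Lipschitz on $Q'$. Moreover, for every state $s'$,
$$\Psi(s',x')\le U(s',y')+\Lambda|y'-x'|^2\qquad(x'\in Q',\ y'\in Q).\tag{1}$$
This holds by definition if $|y'-x'|\le\varepsilon$, and otherwise the right side exceeds 1.

Define
$$M=\sup_{s,\ x\in Q'}\ \big(V'(s,x)-\Psi(s,x)+\varepsilon|x|^2\big).$$
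We claim that $M\le(d+2)\varepsilon$. Suppose not, and fix $(s,x)$ within $\zeta$ of the supremum.

**Step 2: a scale.** Take a minimizer $w^*$ for $\Psi(s,x)$. Let $y$ be a grid point nearest to $x+w^*$, and put $w=y-x$. Then $|w|\le\varepsilon/3$. For every state $s'$ define
$$\mathrm{gap}(s')=U(s',y)+\Lambda|w|^2-\Psi(s',x)\ \ge 0 .$$
By the choice of $y$, we have $\mathrm{gap}(s)\le(2/\varepsilon+\Lambda\varepsilon)\,\varepsilon\zeta/18=\zeta$.

Consider the $n$ disjoint intervals $(\theta^3,\theta]$ with $\theta=\kappa^{8\cdot3^j}$ and $0\le j<n$. None contains $\mathrm{gap}(s)$, so one of them contains no gap at all. Fix its $\theta$. Call a state *tight* if its gap is at most $\theta^3$. All other states have gap greater than $\theta$.

Put $\eta=\kappa\theta$ and $\rho=\kappa\eta$. The choice of $\kappa$ and the bound $\theta\le\kappa^8$ give
$$\frac{26\eta}{\varepsilon}\le\frac\theta2,\qquad \frac{64\,\theta^3}{\varepsilon^3}\le\frac{\varepsilon\rho^2}4,\qquad \Lambda\rho^2\le\frac{\varepsilon\beta\eta^2}2 .\tag{2}$$

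**Step 3: a coupling.** In the confined game from $(s,x)$, let Max use a strategy ensuring $V'(s,x)-\zeta$. In the grid game from $(s,y)$, let Min use an optimal strategy. Run the games with the same sequence of states, copying each of these players' moves into the other game. In the grid game, Max simulates the confined vector privately and keeps the grid vector at $y$.

Stop at the first of the following events.

- **(a)** A round begins in a state that is not tight.
- **(b)** After a split, the confined vector is more than $\rho$ away from $x$. The grid game then stops just before its split.
- **(c)** Max picks a hedge with some $|z_{s'}|>\eta$. We then apply this hedge to both vectors, and stop after the chance move.

Let $s'$ be the state at the stop, and let $x+X$ and $y+Y$ be the two vectors. In (a) and (b) we have $Y=0$. In (c) we have $|Y-X|\le\rho$, so $y+Y$ is within $\varepsilon$ of $x+X\in Q'$ and lies in $Q$. If there is no stop, let $x+X$ be the limit vector and let $Y=0$. By optional stopping, $\mathbb E X=\mathbb E Y=0$.

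Define $(A,B)=\big(V'(s',x+X),\,U(s',y+Y)\big)$ at a stop, and $(A,B)=\big(g(\mathrm{Inf},x+X),\,g(\mathrm{Inf},y)\big)$ otherwise. Then
$$\mathbb E A\ge V'(s,x)-\zeta,\qquad \mathbb E B\le U(s,y).\tag{3}$$
The first inequality holds because Min could switch, at the stop, to an arbitrarily good reply to the rest of Max's strategy. The second holds because Max could switch to optimal play in the grid game. In case (c), he does so by combining the hedge with the lotteries on $Z$ that attain the values $U(s',y+z_{s'})$. This is a legal grid hedge.

**Step 4: every stop has a cost.** At a stop, define
$$R=\Psi(s',x+X)-U(s',y+Y)-\Lambda|w|^2-2\Lambda\, w\cdot(Y-X).$$

In case (a), $|X|\le\rho+\eta\le2\eta$. The Lipschitz bound and (2) give
$$R\le-\mathrm{gap}(s')+(2/\varepsilon+2\Lambda|w|)\,|X|\le-\theta+26\eta/\varepsilon\le-\theta/2 .$$

In case (b), the state $s'$ is tight and $|X|>\rho$. Let $u=\varepsilon^3/64$. By concavity,
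$$u\,\Psi(s',x+X)\le\Psi(s',x+uX)-(1-u)\,\Psi(s',x).$$
Bound the first term on the right by (1) with $y'=y$, and express the second through $\mathrm{gap}(s')$. Dividing by $u$ and using (2), we get
$$R\le\Lambda u|X|^2+\frac{\mathrm{gap}(s')}u\le\frac\varepsilon4|X|^2+\frac\varepsilon4\rho^2\le\frac\varepsilon2|X|^2 .$$

In case (c), (1) and (2) give $R\le\Lambda\rho^2\le\varepsilon\beta\eta^2/2$. Given the history before the chance move, the expectation of $|X|^2$ is at least $\beta\eta^2\ge\rho^2$.

The three cases together give
$$\mathbb E\big[(R-\varepsilon|X|^2)\,1_{\rm stop}\big]\le-\tfrac12\varepsilon\rho^2\Pr(\text{stop}).\tag{4}$$

**Step 5: the contradiction.** Let
$$L=M+\Lambda|w|^2+2\Lambda\,w\cdot(Y-X)-\varepsilon|x|^2-2\varepsilon\,x\cdot X .$$
At a stop, the definition of $M$ gives $A-B-L\le R-\varepsilon|X|^2$.

If there is no stop, then $|X|\le\rho$ and $A-B\le|w|+\rho$. Since $|x|^2+2x\cdot X\le|x+X|^2\le d$, we get
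$$A-B-L\le|w|+\rho+2\Lambda|w|\rho+d\varepsilon-M\le(d+1)\varepsilon-M\le-\varepsilon .$$
With (4), this shows that $\mathbb E[A-B-L]\le-\varepsilon\rho^2/2$.

On the other hand, (3) and $\mathbb EX=\mathbb EY=0$ give
$$\mathbb E[A-B-L]\ge\big(V'(s,x)-\Psi(s,x)+\varepsilon|x|^2-M\big)-\mathrm{gap}(s)-\zeta\ge-3\zeta .$$
By (2), $3\zeta\le3\theta^3<\varepsilon\rho^2/2$. This contradiction proves the claim. Hence $V'\le U+(d+2)\varepsilon$ on $Q'$.

Finally, take any $(s,x)$ with $x\in Q$. The affine map $x\mapsto x'=\varepsilon\mathbf 1+(1-2\varepsilon)x$ sends $Q$ onto $Q'$, preserves splits and hedges, and moves points by at most $\varepsilon\sqrt d$. So $V'(s,x')\ge V(s,x)-\varepsilon\sqrt d$. A grid point $y$ nearest to $x'$ has $U(s,y)\ge U(s,x')-\varepsilon$, and so it satisfies the theorem. ∎

## 5 Translating Assumptions into Martingale Games

### What the environment can enforce

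**Theorem 4.** *Given $D$, specifications $\omega_1,\dots,\omega_k$ and a rational $\varepsilon>0$, one can compute, for each state $s$, a finite set $Y_s\subseteq[0,1]^k$ of rational vectors such that:*
1. *each $y\in Y_s$ satisfies $r(\tau,s)\le y$ for some computable finite-state strategy $\tau$;*
2. *for each $x\in\mathrm{Ach}(s)$, some $y\in Y_s$ satisfies $y\le x+\varepsilon\mathbf 1$.*

*Proof.* Consider the hedged game in which the environment is Max, $d=k$, and
$$g(C,x)=1-\max_i\,\max\big(f_i(C)-x_i,\,0\big).$$

We first show that $V(s,r(\tau,s))=1$ for every $\tau$. Max follows $\tau$ and keeps his vector $x$ above the current risk $r$. At agent states no change is needed. At any other state, the next risk $r'$ has mean $r$. Write $x_i=r_i+c_i(1-r_i)$ with $c_i\in[0,1]$, and let the next vector be given by $x_i'=r_i'+c_i(1-r_i')$. It has mean $x$ and lies above $r'$.

At a chance state this update is a hedge. At an environment state, Max splits to $x'$ and then draws his move from $\tau$ conditioned on $x'$. By Lemma 2, almost surely $x_\infty\ge f(\mathrm{Inf})$, so the payoff is 1.

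Now choose a grid for which both errors in Theorem 3 are at most $\varepsilon/2$. Let $Y_s$ consist of the vectors $y+\frac\varepsilon2\mathbf 1$, truncated at 1, for which $y\in Z$ and $U(s,y)\ge1-\varepsilon/2$. Theorem 3 gives the second claim for $x\ge r(\tau,s)$. It extends to the closure because $Y_s$ is finite.

For the first claim, play an optimal grid strategy from $(s,y)$, keeping the vector in memory. Against every $\sigma$, the probability of violating $\omega_i$ is at most $\mathbb E\,x_{\infty,i}+\varepsilon/2=y_i+\varepsilon/2$. ∎

### What the agent can guarantee

**Definition 4 (Weight game).** The *weight game* is the plain martingale game in which the agent is Max, the vector is $\mu=(\mu_0,\dots,\mu_k)\in[0,1]^{k+1}$, and the payoff is
$$G(C,\mu)=\mu_0\,\gamma(C)+\min_{x\in K(C)}\ \sum_{i\ge1}\mu_ix_i .$$

The constraint $x\ge f(C)$ rewards the agent for violated assumptions, as an implication does. The constraints $x\in\mathrm{Ach}(s)$ also reward it for risks that the environment could not rule out, even if they never materialize.

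The next two lemmas connect this game to the condition
$$\forall\tau.\quad \mu_0\Pr\nolimits_{\sigma,\tau}(\gamma)+\sum_{i\ge1}\mu_i\,r_i(\tau)\ \ge\ v .\tag{5}$$
We write $\mu^t$ for the vector after $t$ rounds and $\mu^\infty$ for its limit.

**Lemma 5.** *Suppose that a strategy of Max ensures $v$ in the weight game from $(s_0,\mu)$, where $\mu_0>0$. Then some agent strategy $\sigma$ satisfies (5). From a finite-state strategy in a grid game, one can compute a finite-state $\sigma$.*

*Proof.* The strategy $\sigma$ simulates Max's strategy privately, with one change. In a split from $\nu$, it multiplies the probability of each outcome $\nu'$ by $\nu'_0/\nu_0$. The new probabilities sum to 1, and coordinate 0 stays positive.

Fix $\tau$, and regard it as a strategy of Min that ignores the vector. Let $\mathbb E$ refer to the weight game under $\tau$ and Max's unchanged strategy. The likelihood ratio of the changed process after $t$ rounds is the bounded martingale $\mu^t_0/\mu_0$. Hence
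$$\mathbb E[\mu_0^\infty\,\gamma(\mathrm{Inf})]=\mu_0\Pr\nolimits_{\sigma,\tau}(\gamma).$$

For $i\ge1$, the product $\mu_i^t\,r_i(\tau,h_t)$ is a supermartingale, because splits change only the first factor and moves change only the second. So the limit risk $r^\infty$ satisfies $\mathbb E[\mu_i^\infty r_i^\infty]\le\mu_ir_i(\tau)$.

By Lemma 2, $r^\infty\in K(\mathrm{Inf})$ almost surely. Substituting $r^\infty$ for $x$ in $v\le\mathbb E\,G(\mathrm{Inf},\mu^\infty)$ gives (5). ∎

**Lemma 6.** *If $\mu$ is a probability vector and some $\sigma$ satisfies (5), then $V(s_0,\mu)\ge v$ in the weight game.*

*Proof.* **Choosing testers.** Put $\sigma_0=\sigma$. For agent strategies $\sigma_1,\dots,\sigma_k$, an environment strategy $\tau$ and $T\in\mathbb N$, define
$$\Phi(\sigma_1,\dots,\sigma_k;\tau,T)=\mu_0\Pr\nolimits_{\sigma_0,\tau}(\gamma)+\sum_{i\ge1}\mu_i\,\mathbb E_{\sigma_i,\tau}\,r_i(\tau,h_T).$$
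Represent an agent strategy by its *realization plan*, which maps each history to the product of the probabilities of the agent's moves along it. These plans form a compact convex set in the product topology. For fixed $(\tau,T)$, the function $\Phi$ is affine and continuous in the plans of $\sigma_1,\dots,\sigma_k$.

Take a finite mixture of pairs $(\tau,T)$, and let $\bar\tau$ be the corresponding mixture of the strategies. The averaged $\Phi$ is at least
$$\mu_0\Pr\nolimits_{\sigma_0,\bar\tau}(\gamma)+\sum_{i\ge1}\mu_i\Pr\nolimits_{\sigma_i,\bar\tau}(\neg\omega_i).$$
By (5), its supremum over $\sigma_1,\dots,\sigma_k$ is at least $v$. By the minimax theorem for affine continuous functions on compact convex sets (Fan 1953), any finitely many constraints $\Phi(\cdot\,;\tau,T)\ge v$ can be met together. Compactness then yields $\sigma_1,\dots,\sigma_k$ with
$$\Phi(\sigma_1,\dots,\sigma_k;\tau,T)\ge v\qquad\text{for all }\tau,T.\tag{6}$$

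**Max's strategy.** Imagine that an index $i$ is drawn from $\mu$ and that $\sigma_i$ is played. The posterior $\mu^t$ of the index depends only on $h_t$. It is a martingale, and it changes only at agent moves. At an agent state, Max splits to the next posterior and then draws the move conditioned on that posterior. Elsewhere he leaves the vector unchanged.

Against this strategy, a strategy of Min amounts to an environment strategy $\tau$, and plays have the law $\Pr=\sum_i\mu_i\Pr_{\sigma_i,\tau}$. Fix $\tau$ and $\xi>0$. It suffices to show that $\mathbb E\,G(\mathrm{Inf},\mu^\infty)\ge v-4\xi$.

**Predicting the limit.** Using finite $\xi$-nets, choose a measurable random vector $x\in K(\mathrm{Inf})\cap[0,1]^k$ that takes finitely many values and attains the minimum in $G(\mathrm{Inf},\mu^\infty)$ up to $\xi$. Let $(C_T,x_T)$ be a most likely value of $(\mathrm{Inf},x)$ given $h_T$.

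By Lévy's zero-one law, this prediction is almost surely correct for all large $T$. Also, almost surely $\mathrm{Inf}$ contains all successors of its chance states. So for some $T$, the following hold together with probability greater than $1-\xi$:

- $(C_T,x_T)=(\mathrm{Inf},x)$;
- the play stays in $C_T$ from time $T$ on;
- $C_T$ contains all successors of its chance states.

By inner regularity, this event contains a topologically closed set $F$ of plays with $\Pr(F)>1-\xi$. Call a history *good* if it has an extension in $F$.

**Turning the prediction into a risk bound.** Define $\tau'$ to follow $\tau$ up to time $T$, and forever if $h_T$ is not good. If $h_T$ is good, then $\tau'$ continues to follow $\tau$ until it *bails out*. It does so in two cases.

- The move just drawn from $\tau$ would make the history not good. This move is then not made.
- A move of the agent or of chance has made the history not good.

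In either case the current state $s$ satisfies $x_T\in\mathrm{Ach}(s)$. Indeed, either $s\in C_T$, or $s$ is a successor of an agent state of $C_T$ and Lemma 2 applies. On bailing out, $\tau'$ switches to a strategy whose risk from $s$ is at most $x_T+\xi\mathbf 1$.

A play that continues a good $h_T$ without a bail-out belongs to $F$, since $F$ is closed. Such a play satisfies $f(\mathrm{Inf})\le x_T$. Therefore
$$r(\tau',h_T)\le x_T+\xi\mathbf 1\qquad\text{for every good }h_T.\tag{7}$$

Now apply (6) to $(\tau',T)$. The strategies $\tau$ and $\tau'$ can be coupled to produce the same play whenever the play of $\tau$ is in $F$. So
$$\mu_0\Pr\nolimits_{\sigma_0,\tau'}(\gamma)\le\mu_0\Pr\nolimits_{\sigma_0,\tau}(\gamma)+\xi=\mathbb E[\mu^\infty_0\gamma(\mathrm{Inf})]+\xi .$$
They also agree up to time $T$, so the remaining terms of $\Phi$ equal $\mathbb E\sum_{i\ge1}\mu_i^\infty\,r_i(\tau',h_T)$. On $F$, by (7), this sum exceeds the minimum in $G$ by at most $2\xi$. Off $F$ it is at most 1. Hence $v\le\mathbb E\,G(\mathrm{Inf},\mu^\infty)+4\xi$. ∎

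## 6 Solving Synthesis under Probabilistic Assumptions

We first give the algorithm for thresholds below one.

> **Alg 1. Approximate synthesis under a probabilistic assumption**
>
> Given $D$, an assumption with all $p_i<1$ and margin $m$, a goal $\gamma$, and $\varepsilon\in(0,1]$. Put $e=\varepsilon m/12$.
>
> 1. Compute the sets $Y_s$ of Theorem 4 with precision $e/k$.
> 2. Form $\hat G$ from $G$ by replacing each $\mathrm{Ach}(s)$ with the upward closure of $Y_s$.
> 3. For the weight game with payoff $\hat G$, choose a grid on which Theorem 3 gives error at most $e$, both in value and in $\ell_1$-distance. Compute the grid values $\hat U$.
> 4. Among the grid points with $\mu_0\ge m/4$, maximize
> $$q(\mu)=\Big(\hat U(s_0,\mu)-e-\sum_{i\ge1}\mu_ib_i\Big)\Big/\mu_0 .$$
> 5. Return the maximum, and the strategy that Lemma 5 builds from an optimal grid strategy at the maximizer.

By Theorem 4, $G\le\hat G\le G+e$. The minimum in $\hat G(C,\mu)$ is attained at a coordinatewise maximum of $f(C)$ and one vector from each $Y_s$ with $s\in C$. So $\hat G$ is computable, and $\hat G/(k+1)$ satisfies the hypotheses of Theorem 3.

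**Theorem 7.** *Given a stochastic domain, a probabilistic assumption with a rational margin $m$, a goal, and a rational $\varepsilon\in(0,1]$, one can compute in elementary time a rational $q$ and a finite-state randomized agent strategy $\sigma$ such that*
$$q\ \le\ \inf_{\tau\in\Omega}\Pr\nolimits_{\sigma,\tau}(\gamma)\ \le\ \mathrm{val}\ \le\ q+\varepsilon .$$

*Proof.* Suppose first that all $p_i<1$, and run Alg 1. It solves two finite games of elementary size.

**Soundness.** The optimal grid strategy ensures $\hat U(s_0,\mu)-e$ for the payoff $G$. By Lemma 5, the returned strategy satisfies (5) with this number as $v$. Every $\tau\in\Omega$ has $r(\tau)\le b$, so $\Pr_{\sigma,\tau}(\gamma)\ge q(\mu)$.

**Completeness.** Let $\sigma'$ be any agent strategy, and let $v$ be its guarantee. Consider the upward closure of the set of all vectors $(\Pr_{\sigma',\tau}(\gamma),r(\tau))$. It is convex, since under mixtures of environment strategies the probability is affine and the risks are convex.

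By the definition of $v$, the point $(v,b)$ is not in the interior of this set. So a separating hyperplane gives a probability vector $\mu^*$ with
$$\forall\tau.\quad\mu_0^*\Pr\nolimits_{\sigma',\tau}(\gamma)+\sum_{i\ge1}\mu^*_ir_i(\tau)\ge\mu^*\cdot(v,b).$$
Taking a $\tau$ with $r(\tau)\le b-m\mathbf 1$ shows that $\mu^*_0\ge m(1-\mu^*_0)$. Hence $\mu_0^*\ge m/2$.

By Lemma 6, the weight game has $V(s_0,\mu^*)\ge\mu^*\cdot(v,b)$. By Theorem 3 and $\hat G\ge G$, some grid point $\mu$ within $\ell_1$-distance $e$ of $\mu^*$ satisfies
$$\hat U(s_0,\mu)\ge\mu^*\cdot(v,b)-e\ge\mu\cdot(v,b)-2e .$$
Then $\mu_0\ge m/4$, and $q(\mu)\ge v-3e/\mu_0\ge v-\varepsilon$.

**Thresholds equal to one.** Conjoin the corresponding specifications into one, say $\omega_1$. By Theorem 1, compute the set $W$ of states from which the environment can enforce $\omega_1$ almost surely. Agent and chance moves cannot leave $W$, and strategies in $\Omega$ almost surely stay in it. So we restrict the domain to $W$.

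Let $\alpha=\varepsilon m/8$, and let $\Omega'\supseteq\Omega$ be obtained by lowering $p_1$ to $1-\alpha$. The new assumption has all thresholds below one, and it has margin $\alpha$.

Given $\tau\in\Omega'$, modify it to switch to almost-sure enforcement of $\omega_1$ as soon as $r_1(\tau,h)>1/2$. By Lemma 2 and the maximal inequality, a switch has probability at most $2\alpha$ against any agent. Also by Lemma 2, almost every play without a switch satisfies $\omega_1$. So the first risk is now 0, and the other risks have grown by at most $2\alpha$.

Mix in, with weight $2\alpha/m$, a strategy witnessing the margin $m$. The result is in $\Omega$, and against any agent its probabilities differ from those of $\tau$ by at most $4\alpha/m=\varepsilon/2$. Thus guarantees under $\Omega$ and $\Omega'$ differ by at most $\varepsilon/2$. It suffices to run Alg 1 for $\Omega'$ with precision $\varepsilon/2$. ∎

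## 7 Focusing on Exact Answers

Theorem 7 needs a margin and returns an approximation. Both restrictions are necessary.

**Theorem 8.** *The following problems are undecidable, even when every $\omega_i$ is a safety formula and $\gamma$ is a reachability goal. The number $k$ is part of the input.*
1. *Deciding whether an assumption is consistent.*
2. *Given a consistent assumption for which $\mathrm{val}\in\{0,1\}$, deciding which value holds.*
3. *Given an assumption with margin $1/3$, deciding whether $\mathrm{val}=0$.*

*Proof.* Take a probabilistic automaton with $\ell$ states, not all final, rational stochastic matrices $M_a$, and a rational initial distribution $u_0$. Let $\Delta$ be the simplex of distributions on its states. Let $P\subseteq\Delta$ consist of those giving the final states mass at most $1/2$. Call the automaton *bounded* if $u_0M_w\in P$ for every word $w$. This property is undecidable (Paz 1971; Gimbert and Oualhadj 2010).

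For a rational polytope $R\subseteq[-1,2]^{2\ell}$, let $[R]$ be an environment state with one successor for each vertex $z$ of $R$. We call $z$ the *outcome*. That successor is a chance state. It moves to an absorbing state whose label contains $\mathit{end}$ and, independently for each $i\le2\ell$, contains the atom $c_i$ with probability $(z_i+1)/3$.

Put $\iota_1(u)=(u,0)$ and $\iota_2(u)=(0,u)$ in $\mathbb R^{2\ell}$. There are two agent states $t_1,t_2$, and $t_1$ is initial. At $t_j$ the agent either *tests*, which leads to $[\iota_j(P)]$, or picks a letter $a$. After a letter, a fair coin leads either to $t_{3-j}$ or to $[R_{j,a}]$, where
$$R_{j,a}=\{\,2\iota_j(u)-\iota_{3-j}(uM_a) : u\in\Delta\,\}.$$

Let $z^*=\iota_1(u_0)$. For each $i$, give $\mathsf G\neg(\mathit{end}\wedge c_i)$ the budget $(z_i^*+1)/3$, and give $\mathsf G\neg(\mathit{end}\wedge\neg c_i)$ one minus that budget. All budgets lie in $[1/3,2/3]$. Since $\mathit{end}$ is reached almost surely, $\tau$ realizes this assumption iff the expected outcome is $z^*$ against every $\sigma$. We claim that such a $\tau$ exists iff the automaton is bounded.

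Suppose the automaton is bounded. The environment maintains $u=u_0M_w$, where $w$ is the word read before the latest visit to an agent state $t_j$. After a test, it randomizes over vertices with mean $\iota_j(u)$. At $[R_{j,a}]$ it randomizes with mean $2\iota_j(u)-\iota_{3-j}(uM_a)$. The process equal to $\iota_j(u)$ at the agent states, and to the outcome once there is one, is a bounded martingale. So the expected outcome is $z^*$.

Conversely, suppose $\tau$ realizes the assumption. For each word $w$, the agent can reach with positive probability the history that reads $w$ and ends in some $t_j$. It can also change its behavior after this history alone. So the expected outcome $z_w$ from this history does not depend on the agent, and testing shows that $z_w\in\iota_j(P)$.

We show by induction that $z_w=\iota_j(u_0M_w)$. This holds for the empty word. If $z_w=\iota_j(u)$, then picking $a$ shows that, for some $u'\in\Delta$,
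$$2\iota_j(u)=z_{wa}+2\iota_j(u')-\iota_{3-j}(u'M_a).$$
The vector $z_{wa}$ lies in block $3-j$. So block $j$ gives $u'=u$, and the other block gives $z_{wa}=\iota_{3-j}(uM_a)$. Thus $u_0M_w\in P$ for every $w$. This proves the claim and part 1.

For the other parts, add a new initial environment state with successors $t_1$ and $\mathit{out}$, and take the goal $\mathsf F\,\mathit{out}$. If the automaton is bounded, then $\mathrm{val}=0$.

For part 2, let $\mathit{out}$ lead to the outcome $z^*$. The assumption is then consistent. If a strategy in $\Omega$ enters $t_1$ with positive probability, its expected outcome from there is $z^*$ against every agent. So $\mathrm{val}=1$ unless the automaton is bounded.

For part 3, let $\mathit{out}$ be absorbing and not labeled $\mathit{end}$. This gives margin $1/3$. If $\mathrm{val}=0$, then strategies in $\Omega$ enter $t_1$ with probabilities tending to 1. Take a pointwise convergent subsequence. The probability of a violation within a fixed horizon is continuous in $\tau$, and every violation occurs at a finite time. So the limit strategy is in $\Omega$, and it enters $t_1$ surely. Hence the automaton is bounded. ∎

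## 8 Conclusion and Outlook

Reading assumptions as sets of strategies changes which goals can be guaranteed once probabilities are present. The weight game takes over the role of the implication, and a margin takes over the role of consistency.

Our results also bear on stochastic games with multiple objectives. Chen et al. (2013) introduced strategies that carry a promised payoff vector, which we use in Theorem 4. They proved exact achievability undecidable for deterministic strategies and left the randomized case open. Part 1 of Theorem 8 covers that case for safety objectives. Brenguier and Forejt (2016) give decidability for determined stopping games with two objectives, and Graf, Lin, and Majumdar (2026) study qualitative queries. Asta and Avni (2026) also restrict the opponent to a set of strategies, given as a finite list of memoryless ones.

Several tools come from elsewhere. Steering a martingale of posteriors is the splitting technique of Aumann and Maschler (1995), treated as a game by Laraki (2001). The closest precedent that we know for Theorem 3 is Ziliotto's (2024) discretization of beliefs in absorbing games with incomplete information. The potential $\Psi$ and the comparison at a maximum are adapted from the theory of viscosity solutions (Crandall, Ishii, and Lions 1992). Closed sets of plays are used to detect deviations by Ashkenazi-Golan et al. (2022).

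Some questions remain open. Our grids are doubly exponential in the number of states, and we prove no matching lower bound. We do not know whether the exact problem is decidable for a single assumption. Finally, our algorithm does not cover deterministic plans, simultaneous moves, or partial observation.

## References

- Aminof, B.; De Giacomo, G.; Murano, A.; and Rubin, S. 2018. Planning and synthesis under assumptions. arXiv:1807.06777.
- Ashkenazi-Golan, G.; Flesch, J.; Predtetchinski, A.; and Solan, E. 2022. Existence of equilibria in repeated games with long-run payoffs. *PNAS* 119.
- Ashok, P.; Chatterjee, K.; Křetínský, J.; Weininger, M.; and Winkler, T. 2020. Approximating values of generalized-reachability stochastic games. In *LICS*.
- Asta, E., and Avni, G. 2026. Playing against a partially-known opponent. arXiv:2611.36347.
- Aumann, R. J., and Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.
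- Basset, N.; Kwiatkowska, M.; and Wiltsche, C. 2018. Compositional strategy synthesis for stochastic games with multiple objectives. *Information and Computation* 261.
- Brenguier, R., and Forejt, V. 2016. Decidability results for multi-objective stochastic games. In *ATVA*.
- Chen, T.; Forejt, V.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013. On stochastic games with multiple objectives. In *MFCS*.
- Crandall, M. G.; Ishii, H.; and Lions, P.-L. 1992. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS* 27.
- Fan, K. 1953. Minimax theorems. *PNAS* 39.
- Gimbert, H., and Kelmendi, E. 2023. Submixing and shift-invariant stochastic games. *International Journal of Game Theory* 52.
- Gimbert, H., and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. In *ICALP*.
- Gimbert, H., and Zielonka, W. 2007. Perfect information stochastic priority games. In *ICALP*.
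- Graf, M.; Lin, A.; and Majumdar, R. 2026. Solving qualitative multi-objective stochastic games. arXiv:2602.12927.
- Gurevich, Y., and Harrington, L. 1982. Trees, automata, and games. In *STOC*.
- Kwiatkowska, M.; Norman, G.; Parker, D.; and Qu, H. 2010. Assume-guarantee verification for probabilistic systems. In *TACAS*.
- Laraki, R. 2001. The splitting game and applications. *International Journal of Game Theory* 30.
- Paz, A. 1971. *Introduction to Probabilistic Automata*. Academic Press.
- Ziliotto, B. 2024. Mertens conjectures in absorbing games with incomplete information. *Annals of Applied Probability* 34.
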